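\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}

\begin{document}

\title[Gridlock with Side Payments]{Gridlock with Side Payments:\\ Dominant-Strategy Mechanisms and the Voting Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agenda-setter may attach taxes and subsidies to a reform, but the package needs the votes of $q$ out of $n$ privately informed voters. I study dominant-strategy mechanisms that charge equal amounts for equal reports, and that cover their cost and win the vote at every profile. Reforms form a compact convex set of any finite dimension, costs are convex, and linear valuations range over a sufficiently rich open set. At profiles in a compact part of that set, a mechanism can move policy by a given distance only if some reform \emph{without} side payments comes within a bounded number of votes of passing, counting nearly indifferent voters in favour. The bound depends on neither $n$ nor $q$. Hence, in large electorates drawn from a compactly supported density, and apart from a knife-edge case, the status quos that no such mechanism can reform are those in the core of the voting game with equal cost shares. This is a dominant-strategy counterpart of the Mailath--Postlewaite theorem for every quota and every dimension. For a single public good, provision obeys the Romer--Rosenthal bound up to an explicit error.
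\end{abstract}

\maketitle

\section{Introduction}

This paper asks what a politician can achieve with side payments when she needs a given number of votes, rather than everybody's consent.

Two benchmarks are familiar. Under complete information, any reform that raises total surplus can be passed by compensating the losers, whatever the voting rule \citep{bt}. Under private information and unanimity, everybody claims to be a loser, and provision collapses in large economies \citep{rob,mp}. Most collective decisions fit neither case, since information is private and a minority can be outvoted.

\citet{vb} proposes a model for such decisions. An agenda-setter commits to a dominant-strategy mechanism, and its outcome must leave at least a quota of agents as well off as the status quo. For a single public good, that paper finds a range of status quos at which the agenda-setter proposes no change. This raises a question that precedes the choice of an objective: \emph{for which status quos can any mechanism deliver any reform at all?}

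One might expect the answer to be ``almost all''. Outvoted agents can be taxed without limit, and the proceeds can be used to buy the remaining votes. Moreover, when policy has several dimensions, each voter typically favours some change, so that no fixed group defends the status quo.

I show that side payments are of essentially no help. Call a mechanism \emph{feasible} if truth-telling is a dominant strategy, equal reports lead to equal payments, and at every profile the payments cover the cost and $q$ voters approve. Suppose that reforms form a compact convex set, costs are convex, and valuations are linear. Suppose also that the type space is open and convex, and that it contains the marginal costs of reform and a type whose unique favourite is the status quo.

Theorem~\ref{thm:main} applies to profiles in any compact subset of the type space. If a feasible mechanism moves policy by at least $\varepsilon$, then some reform financed by \emph{equal shares} is acceptable, up to a tolerance $\gamma$, to at least $q-s$ voters. The number $s$ depends on $\varepsilon$, $\gamma$ and the environment. It does not depend on the mechanism, the quota or the size of the electorate.

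Theorem~\ref{thm:large} turns this into a sharp threshold for large electorates drawn independently from a compactly supported density. Let $V$ be the supremum of the vote shares that reforms obtain under equal cost sharing. If the required share of votes is above $V$, the outcome of every feasible mechanism converges to the status quo. If it is below $V$, a plain referendum passes a reform. The core of the spatial voting model, which is defined by assuming side payments away, thus also describes gridlock when they are allowed.

The main idea is the following. If more than $n-q$ voters make the same report, one of them must approve, and therefore all of them do. Any other voter can join this bloc and obtain its terms. She can then be charged more than its members only to the extent that she is pivotal, so a large bloc of identical opponents makes reform impossible to finance. Actual profiles contain no such bloc. The work lies in showing that, if a mechanism delivers a reform at a gridlocked profile, incentive compatibility forces it to deliver one at some profile that does contain such a bloc. The argument needs no characterization of multidimensional dominant-strategy rules.

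The paper proceeds as follows. Sections~\ref{sec:app} and~\ref{sec:lit} discuss applications and the literature. Sections~\ref{sec:model} and~\ref{sec:mech} set up the problem. Section~\ref{sec:special} treats two cases with explicit bounds, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:impl} and~\ref{sec:ext} give implications and extensions, and Section~\ref{sec:concl} concludes. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Applications}\label{sec:app}

\subsection*{Participatory Budgeting} A municipality chooses among bundles of projects, each of which a minority may value intensely. The question is whether personalized charges can pass a bundle when no bundle would pass under a uniform levy.

\subsection*{Budget Referenda} A school board proposes a budget against a reversion level, as in \citet{rr}. That model takes tax shares as given. Here the board may also design them.

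\subsection*{Supermajority Rules} Charters and constitutions are often amended by a two-thirds vote. The inertia that results would be harmless if the winners from an efficient amendment could buy the missing votes.

\section{Related Literature}\label{sec:lit}

\subsection*{Voting without transfers} The core of a quota rule is studied by \citet{plott}, \citet{greenberg} and \citet{cn}, and the number $V$ is the min-max score of \citet{kramer}. In one dimension the core is the gridlock interval of \citet{krehbiel}. Under complete information, transfers change these predictions completely. For instance, \citet{abbc} show that they let an agenda-setter who makes successive proposals reach her favourite policy.

\subsection*{Mechanisms for public goods} \citet{rob} and \citet{mp} require every agent to participate voluntarily. So do \citet{ks} and \citet{xx}, who work in dominant strategies. Relative to \citet{mp}, I require the consent of only $q$ voters and allow many dimensions. In exchange, I impose equal treatment and \emph{ex post} constraints. The idea that few voters can be pivotal comes from their paper; see also \citet{as}.

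\subsection*{Political constraints} \citet{dr} study reforms that need the approval of a majority of privately informed workers, who can be screened through their individual exit decisions. Here the decision is purely public. \citet{gersbach} obtains efficient provision from constitutions that combine flexible majority rules with unequal taxation.

\subsection*{Closest contributions} The constraints that I study are those of \citet{vb}, although I use none of the results of that paper. Several other papers explain why public-good mechanisms reduce to voting. \citet{serizawa} and \citet{ohseto} characterize strategy-proof rules for one public good under exact budget balance. My comparison of profiles at which groups of voters make identical reports is in their tradition. \citet{bh} obtain voting from robust coalition-proofness. \citet{dk} show that qualified majority voting is welfare-optimal for a binary decision under regular distributions, and \citet{lp} show that referenda approximate interim efficient mechanisms in large populations.

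I assume neither exact budget balance, nor coalition-proofness, nor optimality. Feasible mechanisms therefore need not be voting rules (Proposition~\ref{prop:one}). To my knowledge, it has not been shown before that they are nonetheless constrained by the voting core.

\section{Model}\label{sec:model}

There are $n$ voters and an agenda-setter. A policy is a point in a compact set $X\subset\R^d$. The status quo is $0\in X$, and a \emph{reform} is any other point of $X$. Let $B=\max_{y\in X}\norm{y}>0$. Policy $y$ costs $n\,c(y)$ more than the status quo, where $c:\R^d\to\R$ is convex and $c(0)=0$.

Voter $i$ privately knows her type $\theta_i$, which lies in a convex set $\Theta\subseteq\R^d$. If the policy is $y$ and her contribution rises by $t_i\in\R$, her payoff relative to the status quo is $\theta_i\cdot y-t_i$. A proposal needs $q$ votes, with $1\le q\le n$.

Under equal cost sharing, type $w$ gains
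\[
u(w,y)=w\cdot y-c(y)
\]
from policy $y$. She \emph{supports} $y$ if $u(w,y)\ge0$. The status quo is in the \emph{voting core} if no reform has $q$ supporters. A type $z\in\Theta$ is \emph{conservative} if $u(z,y)<0$ for every reform $y$.

The model of \citet{vb}, with a linear reservation utility profile and bounded provision, is the case $d=1$. There, $y=\phi(g)-\phi(g^\circ)$, where $g^\circ$ is the status quo level of the public good. The agenda-setter is an additional agent, of type $\theta_a$, whose own participation constraint limits her extra contribution to $\theta_a y$. The voters must therefore cover $n\,c(y)=g-g^\circ-\theta_a y$, which is convex in $y$.

\section{Feasible Mechanisms}\label{sec:mech}

A direct mechanism consists of a Borel function $x:\Theta^n\to X$ and functions $t_i:\Theta^n\to\R$.

\begin{definition}
Let $\eta\ge0$. A mechanism is \emph{$\eta$-feasible} if it satisfies the following conditions at every profile $\theta\in\Theta^n$.
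\begin{enumerate}[leftmargin=3.5em]
\item[(IC)] $\theta_i\cdot x(\theta)-t_i(\theta)\ge\theta_i\cdot x(w,\theta_{-i})-t_i(w,\theta_{-i})$ for all $i$ and all $w\in\Theta$.
\item[(ET)] If $\theta_i=\theta_j$, then $t_i(\theta)=t_j(\theta)$.
\item[(RC)] $\sum_i t_i(\theta)\ge n\,c(x(\theta))-n\eta$.
\item[(AP)] At least $q$ voters have $\theta_i\cdot x(\theta)-t_i(\theta)\ge0$.
\end{enumerate}
It is \emph{feasible} if it is $0$-feasible.
\end{definition}

The first condition is dominant-strategy \emph{incentive compatibility}. The second is \emph{equal treatment}, which is weaker than anonymity. The third is the \emph{resource constraint}. It allows an outside subsidy of $\eta$ per voter, and the agenda-setter may keep any surplus. The last is \emph{approval}. The approving coalition may vary with the profile, and there is no bound on what the other voters pay.

The \emph{referendum on $y$} adopts $y$ with equal shares if at least $q$ voters support it. Otherwise it keeps the status quo and charges nothing. It is clearly feasible.

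Two lemmas are used throughout. The first is the standard monotonicity property \citep{rochet}, applied to a group.

\begin{lemma}\label{lem:mon}
Assume \textup{(IC)}. If $\theta'$ arises from $\theta$ when some voters change their reports from $w$ to $w'$, then $(w'-w)\cdot x(\theta')\ge(w'-w)\cdot x(\theta)$.
\end{lemma}

The second says that, when a blocking bloc dislikes the outcome, all voters of some other type must be pivotal.

\begin{lemma}\label{lem:piv}
Let the mechanism be $\eta$-feasible. Suppose that more than $n-q$ voters report $z$ at $\theta$, and that $\ell\equiv-u(z,x(\theta))>\eta$. Then some type $w\ne z$ is reported at $\theta$ such that, for every voter $i$ with $\theta_i=w$,
\[
(w-z)\cdot\bigl(x(\theta)-x(z,\theta_{-i})\bigr)\ge\ell-\eta .
\]
\end{lemma}

\section{Two Special Cases}\label{sec:special}

The logic of the main results is easiest to see in two settings where the bounds are explicit.

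\subsection{Indivisible Projects}

\begin{proposition}\label{prop:proj}
Let $X\subseteq\{0,1\}^d$ and $c(y)=p\cdot y$, and let $\Theta$ be a product of open intervals containing $p$. If a feasible mechanism selects a reform at $\theta$, then some reform has at least $q-1$ supporters at $\theta$.
\end{proposition}

A referendum needs $q$ supporters, so side payments save at most one vote. They can save exactly one. Consider a single project with $p>0$, $\Theta=(0,\infty)$ and $2\le q<n$, and call a report \emph{high} if it is at least $np$. Build the project if at least $q-1$ reports are high, and charge nothing otherwise. When it is built, a voter pays nothing if exactly $q-1$ of the \emph{other} reports are high, and pays $np$ otherwise.

A voter affects her payment only when she is pivotal, in which case she faces the price $np$. Somebody pays $np$ whenever the project is built. With $q-1$ high reports everybody approves, and with more the high voters do. The mechanism is therefore feasible, and it builds the project at some profiles with only $q-1$ supporters.

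\subsection{A Single Public Good}

In one dimension the restriction applies to the chosen policy itself. Under majority rules it is close to sufficient.

\begin{proposition}\label{prop:one}
Let $d=1$ and $\Theta=[\tl,\tu]$ with $\tl<\tu$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that a feasible mechanism selects $y\ne0$ at $\theta$. Then, for every integer $1\le s<q$, at least $q-s$ voters have
\[
u(\theta_i,y)\ \ge\ -\frac{\tu-\tl}{s}\,|y|\ln\frac{B}{|y|}\ \ge\ -\frac{(\tu-\tl)B}{s}.
\]
\item Suppose that $q\ge n/2$. Let $x:\Theta^n\to X$ be symmetric and non-decreasing, and suppose that at least $q+2$ voters have $u(\theta_i,x(\theta))>0$ whenever $x(\theta)\ne0$. Then $x$ is the policy rule of a feasible mechanism.
\end{enumerate}
\end{proposition}

Part (ii) allows rules that respond to the intensity of preferences. Side payments can thus be used to scale down a popular reform that is inefficient. By part (i), they cannot be used to pass an efficient reform that is clearly unpopular.

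\section{Main Results}\label{sec:main}

Both propositions rely on changes of report that provably preserve, or enlarge, the chosen reform. With divisible policies in several dimensions, a change of report can also rotate the reform, and with it the set of its opponents. This section treats that case.

Let $P=\partial c(0)$ be the set of marginal cost vectors at the status quo. It is nonempty and compact, and it is a single point if $c$ is differentiable at $0$.

\begin{assumption}\label{ass:convex}
$X$ is convex, and $\Theta$ is open and contains $P$.
\end{assumption}

Convexity holds if policies are divisible, or if voters vote on lotteries that are drawn afterwards.

\begin{assumption}\label{ass:cons}
$\Theta$ contains a conservative type.
\end{assumption}

No voter needs to have this type. It only has to be an admissible report. Given Assumption~\ref{ass:convex}, it exists whenever $c$ is strictly convex (take any $p\in P$) or $X\subset\R^d_+$ (take a type slightly below $p$ in every coordinate).

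\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:cons} hold. Fix a compact set $\Theta_0\subset\Theta$ and $\varepsilon,\gamma>0$. There exist an integer $s$ and a number $\eta>0$ such that the following holds for all $n$ and $q$. If an $\eta$-feasible mechanism has $\norm{x(\theta)}\ge\varepsilon$ at a profile $\theta\in\Theta_0^n$, then there is a reform $y$ such that
\[
u(\theta_i,y)\ge-\gamma\norm{y}\qquad\text{for at least $q-s$ voters.}
\]
\end{theorem}

The theorem involves no prior and no objective for the agenda-setter. Its proof starts from a profile at which every reform falls well short of $q$ votes, although the mechanism selects a sizeable one. It then takes three steps.

First, all reports are rounded to a grid whose size does not depend on $n$. Each rounding is combined with a small push in the direction of the reform, and the voters are treated in a particular order. As a result, the $n$ rounding errors telescope instead of accumulating.

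Second, the opponents of the current outcome are moved, one grid point at a time, to a common conservative report. The outcome may rotate, but each move shrinks it by at most a constant factor. The number of moves does not depend on $n$. This produces a blocking bloc at a profile where a reform is still selected.

Third, by Lemma~\ref{lem:piv}, that reform can be financed only if some other group is pivotal. The same must remain true as members leave the bloc. Each round of departures then pushes the outcome further, which is impossible in a bounded set.

For a distribution $F$ of types, let
\[
V(F)=\sup_{y\in X\setminus\{0\}}F\{w:u(w,y)\ge0\}.
\]

\begin{theorem}\label{thm:large}
Let Assumptions~\ref{ass:convex} and~\ref{ass:cons} hold. Let types be drawn independently from a distribution $F$ with a density and with compact support in $\Theta$. Let $q_n/n\to\rho\in(0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
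\item If $V(F)<\rho$, then the policy converges to the status quo almost surely along every sequence of $\eta_n$-feasible mechanisms with $\eta_n\to0$.
\item If $V(F)>\rho$, then there is a reform that its referendum adopts for all large $n$, almost surely.
\end{enumerate}
\end{theorem}

The mechanisms in part (i) may be tailored to $F$. The subsidy $\eta_n$ covers an agenda-setter who contributes a bounded amount herself.

\section{Implications}\label{sec:impl}

\subsection{Gridlock}

Say that the status quo is \emph{gridlocked} if the conclusion of Theorem~\ref{thm:large}(i) holds. Since $V(F)$ only counts heads, the forgone surplus can be arbitrarily large. For example, let $X=[0,1]^d$, $c(y)=p\cdot y$ and $\Theta=\R^d$. If a share greater than $1-\rho$ values each project below its cost, the status quo is gridlocked however much the other voters would gain.

Gridlock also arises when almost every voter wants some change.

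\begin{corollary}\label{cor:super}
In the setting of Theorem~\ref{thm:large}, let $0$ be interior to $X$, and let $c$ be strictly convex and differentiable with $\nabla c(0)=p$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The status quo is gridlocked if every closed half-space containing $p$ has probability greater than $1-\rho$.
\item If $\rho=1$, it is gridlocked whenever $p$ is interior to the convex hull of the support of $F$.
\item If the density of $F$ is log-concave and $\rho>1-1/e$, it is gridlocked for all $p$ in a neighbourhood of the mean of $F$.
\end{enumerate}
\end{corollary}

Here the status quo maximizes expected surplus only if $p$ equals the mean. Since $2/3>1-1/e$, a two-thirds rule with log-concave valuations protects inefficient status quos in every dimension.

\subsection{The Setter Model}

\begin{corollary}\label{cor:rr}
In the setting of Proposition~\ref{prop:one}, let $X$ be an interval and $c$ strictly convex. Let types be drawn independently from a distribution function $F$ with a positive density on $\Theta$, and let $q_n/n\to\rho\in(1/2,1)$. Define
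\[
A=\bigl\{y\in X:\ u(F^{-1}(1-\rho),y)\ge0\ \text{ and }\ u(F^{-1}(\rho),y)\ge0\bigr\}.
\]
Along every sequence of feasible mechanisms, almost surely all limit points of the policy lie in $A$. Each reform in the interior of $A$ is adopted by its referendum for all large $n$, almost surely.
\end{corollary}

The set $A$ is the acceptance set of \citet{rr}. In this setting, their prediction about the level of provision does not depend on tax shares being fixed in advance.

\section{Extensions}\label{sec:ext}

\subsection{Profiles with Ties}

The proof of Theorem~\ref{thm:main} uses profiles at which many voters make the same report. These have probability zero, and an agenda-setter might be willing to ignore them. For anonymous mechanisms, this gains her nothing. A mechanism is \emph{anonymous} if permuting the reports leaves the policy unchanged and permutes the payments.

\begin{proposition}\label{prop:ae}
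Theorems~\ref{thm:main} and~\ref{thm:large} remain true for anonymous mechanisms that satisfy \textup{(IC)} everywhere, but \textup{(RC)} and \textup{(AP)} only at Lebesgue-almost every profile.
\end{proposition}

The proof uses Ramsey's theorem to find distinct types that the mechanism treats almost identically.

\subsection{The Four Conditions}

None of the conditions can simply be dropped. Take a reform $y$ with $w\cdot y\ge0$ for all types. Without (ET), and with $q<n$, the agenda-setter can adopt $y$ and send the bill to voter $1$. Without (RC), she can charge nobody. Without (AP), she can impose equal shares. Without (IC), she can adopt $y$ whenever it is efficient and charge each voter her valuation.

The first example also works if the payer is drawn at random before the vote. Equal treatment must therefore hold for the proposal on which the voters actually vote.

\section{Conclusions}\label{sec:concl}

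Spatial models of voting usually rule out side payments by assumption. Under the conditions of Theorem~\ref{thm:large}, their account of gridlock survives the introduction of any transfer scheme that is strategy-proof, treats equal reports equally and pays for itself.

Several questions remain open. The number $s$ produced by the proof of Theorem~\ref{thm:main} is very large, and I have not tried to optimize it. For $d\ge2$, the results say when the status quo can be changed, but not which reforms are then attainable. Finally, they do not cover Bayesian incentive compatibility, budgets that balance only in expectation, or reservation utilities that are nonlinear functions of a one-dimensional type.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mon}}
\begin{proof}
For one voter, add the constraints (IC) of types $w$ and $w'$ against each other. For several voters, change the reports one at a time.
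\end{proof}

\subsection{Proof of Lemma~\ref{lem:piv}}
\begin{proof}
Write $y=x(\theta)$. Fewer than $q$ voters report a type other than $z$. By (AP) some voter reporting $z$ pays at most $z\cdot y$, and by (ET) they all do. By (RC), some voter pays at least $c(y)-\eta>z\cdot y$. Her report is thus some $w\ne z$, and every voter $i$ reporting $w$ has $t_i(\theta)\ge c(y)-\eta$.

Let $y'=x(z,\theta_{-i})$. More than $n-q$ voters report $z$ at $(z,\theta_{-i})$, so $t_i(z,\theta_{-i})\le z\cdot y'$. By (IC), $w\cdot y-t_i(\theta)\ge(w-z)\cdot y'$. Hence
\[
(w-z)\cdot(y-y')\ge t_i(\theta)-z\cdot y\ge\ell-\eta. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:proj}}
\begin{proof}
Suppose that $x(\theta)\ne0$ and that, for each reform $y$, at least $n-q+2$ voters have $(p-\theta_i)\cdot y>0$. Let $z=p-\nu(1,\dots,1)$. Take $\nu>0$ so small that $z\in\Theta$ and that these finitely many inequalities hold with $z$ in place of $p$. The type $z$ is conservative.

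As long as some voter has a report $w$ with $(z-w)\cdot y>0$ at the current outcome $y$, change her report to $z$. By Lemma~\ref{lem:mon}, the new outcome is again nonzero. The process stops at some reform $y$, and then at least $n-q+2$ voters report $z$.

Choose $b\in\Theta$ whose $j$th coordinate is strictly above that of every current report if $y_j=1$, and strictly below if $y_j=0$. For each current report $w$, the bundle $y$ is the unique maximizer of $(b-w)\cdot y'$ over $y'\in X$. By Lemma~\ref{lem:mon}, changing $w$ to $b$ leaves the outcome at $y$. (This is the positive association argument of \citealp{roberts}.)

Change all reports other than $z$ to $b$. Then change the report of one more voter $i$ from $z$ to $b$. More than $n-q$ voters still report $z$, all others report $b$, and voter $i$ is not pivotal. Since $u(z,y)<0$, this contradicts Lemma~\ref{lem:piv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
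\begin{proof}
(i) Reflecting types and policies if necessary, assume $y>0$. Let $z$ be the $(q-s)$th highest type and let $\lambda=c(y)/y-z$. At least $q-s$ voters have $u(\theta_i,y)\ge-\lambda y$, so we may assume $\lambda>0$.

Raise the $q-s-1$ highest reports to $\tu$ and all others to $z$, and call the outcome $y_0$. Then raise $s$ further reports from $z$ to $\tu$, one at a time, obtaining $y_1,\dots,y_s$. By Lemma~\ref{lem:mon}, $y\le y_0\le\dots\le y_s\le B$. By convexity, $-u(z,y_r)\ge\lambda y_r>0$.

More than $n-q$ voters report $z$ at each of these profiles. Lemma~\ref{lem:piv}, applied to the voter raised last, gives $(\tu-z)(y_r-y_{r-1})\ge\lambda y_r$ for $r=1,\dots,s$. Therefore $y_{r-1}\le y_r\exp(-\lambda/(\tu-\tl))$, and so $y\le B\exp(-s\lambda/(\tu-\tl))$. This gives the first inequality. The second follows from $y\ln(B/y)\le B$.

(ii) Following \citet{clarke}, set
\[
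t_i(\theta)=\theta_i x(\theta)-\int_{\tl}^{\theta_i}x(w,\theta_{-i})\,dw+k(\theta_{-i}),
\]
where $k(\theta_{-i})$ is chosen so that $\inf_w\,[t_i(w,\theta_{-i})-c(x(w,\theta_{-i}))]=0$. Monotonicity gives (IC), symmetry gives (ET), and $t_i\ge c(x)$ gives (RC).

Fix $\theta$ and let $M_i=\{x(w,\theta_{-i}):w\in\Theta\}$. By (IC) and the choice of $k$, voter $i$'s payoff is at least $\inf_{y\in M_i}u(\theta_i,y)$. If some $M_i$ contains $y>0$, then at least $q+1$ types at $\theta$ exceed $c(y)/y$. If some $M_j$ contains $y'<0$, then at least $q+1$ types are below $c(y')/y'$. Both cannot happen, because $c(y')/y'\le c(y)/y$ and $2(q+1)>n$.

Suppose that no $M_j$ contains a negative policy, the other case being symmetric. Each of the $q$ highest voters then has $u(\theta_i,y)\ge0$ for all $y\in M_i$. This gives (AP).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

I first prove four lemmas under Assumptions~\ref{ass:convex} and~\ref{ass:cons}. The first three hold for every mechanism satisfying (IC).

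\begin{lemma}[Rounding]\label{lem:round}
Let $\varepsilon,\delta>0$, and suppose that $\Theta$ contains the closed $\delta$-neighbourhood of the compact set $\Theta_0$. There is an integer $K$, independent of $n$ and of the mechanism, with the following property. For each $\theta\in\Theta_0^n$ there is a profile $\theta'$ with at most $K$ distinct reports such that $\norm{\theta_i'-\theta_i}\le\delta$ for all $i$ and $\norm{x(\theta')}\ge\norm{x(\theta)}-\varepsilon$.
\end{lemma}

\begin{proof}
Let $\sigma=\delta/(2d)$ and $h=\min\{\sigma,\sigma\varepsilon/(2Bd)\}$. There is one stage for each coordinate $j=1,\dots,d$. Write $\mathbf e_j$ for the $j$th unit vector.

Let $y^0$ be the outcome at the start of stage $j$, and let $v$ be a unit vector with $v\cdot y^0=\norm{y^0}$. Let $r_i\in[0,h)$ be the remainder modulo $h$ of the $j$th coordinate of voter $i$'s current report. Label the voters so that $r_1\ge\dots\ge r_n$, and put $r_{n+1}=0$. For $i=1,\dots,n$ in turn, add $\sigma v-r_i\mathbf e_j$ to voter $i$'s report, and call the resulting outcome $y^i$.

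By Lemma~\ref{lem:mon}, $\sigma v\cdot(y^i-y^{i-1})\ge r_i(y^i_j-y^{i-1}_j)$. Summation by parts yields
\[
\sigma v\cdot(y^n-y^0)\ \ge\ \sum_{i=1}^n(r_i-r_{i+1})(y^i_j-y^0_j)\ \ge\ -2Bh .
\]
Thus $\norm{y^n}\ge\norm{y^0}-\varepsilon/d$. Each report has moved by at most $\sigma+h\le\delta/d$.

After stage $j$, the $j$th coordinates of all reports are congruent modulo $h$. Later stages shift them by a common amount, so they remain congruent. The final reports lie in a translate of $h\mathbb Z^d$ and within $\delta$ of $\Theta_0$. The number of such points is at most $(1+(\operatorname{diam}\Theta_0+2\delta)/h)^d$.
\end{proof}

The next lemma says that a group making a common report satisfies cyclic monotonicity, as a single voter does. It is needed because, when $c$ has a kink, the bloc may have to change its report.

\begin{lemma}[No cycles]\label{lem:cycle}
Fix a set $G$ of voters and the reports of all others. Let $\xi(w)$ be the outcome when every member of $G$ reports $w$. If $w_0,\dots,w_L\in\Theta$ and $w_L=w_0$, then
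\[
\sum_{l=0}^{L-1}(w_{l+1}-w_l)\cdot\xi(w_l)\le0 .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $G$ is empty. For one voter, it follows by summing (IC) around the cycle \citep{rochet}. In general, let $m=|G|$ and regard $x$ as a function of the $m$ reports of $G$. Let $O$ be an open convex set that contains all $w_l$ and has compact closure in $\Theta$. For small $\nu>0$, let $\zeta_1,\dots,\zeta_m$ be independent, with a smooth density supported in the ball of radius $\nu$. The function $x^\nu(\theta)=\mathbb E\,x(\theta+\zeta)$ is smooth on $O^m$.

The one-voter inequality is preserved by translation and averaging, so it holds for $x^\nu$ in each argument separately. Apply it to fine subdivisions of a closed polygon, in both orientations. This shows that the line integral of $\theta_i\mapsto x^\nu(\theta)$ around the polygon is zero. Hence the Jacobian of $x^\nu$ with respect to $\theta_i$ is symmetric.

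The Jacobian of $\xi^\nu(w)=x^\nu(w,\dots,w)$ is the sum of these $m$ matrices, so it is symmetric too. Thus $\xi^\nu$ is a gradient on $O$. With $v_l=w_{l+1}-w_l$,
\begin{equation}\label{eq:loop}
\sum_{l=0}^{L-1}\int_0^1 v_l\cdot\xi^\nu(w_l+\tau v_l)\,d\tau=0 .
\end{equation}

Fix $\tau>0$ and move the members of $G$, one at a time, from $w_l$ to $w_l+\tau v_l+\zeta_i$. Add the $m$ inequalities from Lemma~\ref{lem:mon} and take expectations. This gives
\[
v_l\cdot\xi^\nu(w_l+\tau v_l)\ge v_l\cdot\xi(w_l)-2mB\nu/\tau .
\]
The integrands in \eqref{eq:loop} are bounded uniformly in $\nu$. The claim follows from Fatou's lemma as $\nu\to0$.
\end{proof}

\begin{lemma}[Forming a bloc]\label{lem:bloc}
Let $Z\subset\Theta$ have $J$ elements, and let $\theta$ have at most $K$ distinct reports. Suppose that $Z$ and these reports lie in a set of diameter at most $R$, and let $0<\beta\le R$. Suppose that $x(\theta)\ne0$ and that, for every reform $y$, at least $L$ voters satisfy
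\begin{equation}\label{eq:oppose}
\theta_i\cdot y\le\max_{z\in Z}z\cdot y-2\beta\norm{y}.
\end{equation}
Then there is a profile $\theta'$ at which at least $L$ voters report the same $z\in Z$, all others report as in $\theta$, and $\norm{x(\theta')}\ge(\beta/R)^{J(K+1)}\norm{x(\theta)}$.
\end{lemma}

\begin{proof}
Maintain a set $G$, initially empty, and a position $z\in Z$, initially arbitrary. Members of $G$ report $z$, and all others report as in $\theta$. With $y$ the current outcome, repeat the following moves as long as one applies.
\begin{enumerate}[label=(\alph*)]
\item If $(z'-z)\cdot y\ge\beta\norm{y}$ for some $z'\in Z$, change the position to $z'$.
\item Otherwise, if a voter outside $G$ has a report $w$ with $(z-w)\cdot y\ge\beta\norm{y}$, add to $G$ all voters with that report.
\end{enumerate}
By Lemma~\ref{lem:mon}, the outcome $y'$ after either move satisfies $R\norm{y'}\ge\beta\norm{y}$. In particular, it is nonzero.

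Move (b) occurs at most $K$ times. In a run of consecutive moves (a), no position is repeated. Otherwise there would be a cycle all of whose terms are strictly positive, contrary to Lemma~\ref{lem:cycle}. The process therefore stops after at most $K+(K+1)(J-1)\le J(K+1)$ moves.

Let $y$ be the final outcome. Since (a) does not apply, every voter satisfying \eqref{eq:oppose} for $y$ has $(z-\theta_i)\cdot y\ge\beta\norm{y}$. Since (b) does not apply, all these voters belong to $G$.
\end{proof}

\begin{lemma}[A bloc prevents reform]\label{lem:block}
Fix a conservative type $z$ and $R>0$. For every integer $K\ge0$ and every $\varepsilon>0$, there are $s\ge1$ and $\eta>0$ such that the following holds for all $n$, all $q$ and every $\eta$-feasible mechanism. If at least $n-q+s$ voters report $z$ at $\theta$, and the other reports take at most $K$ values, all within distance $R$ of $z$, then $\norm{x(\theta)}<\varepsilon$.
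\end{lemma}

\begin{proof}
Let $\lambda(\varepsilon)=\min\bigl\{1,\ \inf\{-u(z,y):y\in X,\ \norm{y}\ge\varepsilon\}\bigr\}$. It is positive by compactness. The proof is by induction on $K$, for all $\varepsilon$ at once. For $K=0$, take $s=1$ and $\eta=\lambda(\varepsilon)/2$, and apply Lemma~\ref{lem:piv}.

For $K\ge1$, put
\[
\lambda_1=\lambda(\varepsilon),\qquad \lambda_2=\lambda\Bigl(\frac{\lambda_1}{4R}\Bigr),\qquad \kappa=\frac{\min\{\lambda_1,\lambda_2\}}{4(K+1)} .
\]
Let $s'$ and $\eta'$ be given by the induction hypothesis for $K-1$ and $\kappa/(2R)$. Choose an integer $T>4RB/\lambda_2$, and set $s=s'+KT$ and $\eta=\min\{\eta',\lambda_1/2,\lambda_2/2\}$.

Suppose that $\theta^0$ satisfies the hypothesis and $\norm{x(\theta^0)}\ge\varepsilon$. Let $W$ be the set of its reports other than $z$, which is nonempty by Lemma~\ref{lem:piv}. Call a profile \emph{good} if at least $n-q+s'$ voters report $z$ and all other reports are in $W$. Define
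\[
f_w(\theta)=(w-z)\cdot x(\theta),\qquad f(\theta)=\max_{w\in W}f_w(\theta),
\]
and note that $f(\theta)\le R\norm{x(\theta)}\le RB$.

\emph{Step 1.} At every good profile, and for every $w\in W$,
\begin{equation}\label{eq:tie}
f_w(\theta)\ge-\kappa\qquad\text{and}\qquad f_w(\theta)\ge f(\theta)-\kappa .
\end{equation}
Indeed, take $w'\in W\cup\{z\}$ with $w'\ne w$, and change all reports $w$, if any, to $w'$. At most $K-1$ reports other than $z$ remain distinct, so the new outcome has norm below $\kappa/(2R)$. By Lemma~\ref{lem:mon}, $(w'-w)\cdot x(\theta)\le\kappa$. The choice $w'=z$ gives the first inequality, and the choices $w'\in W$ give the second.

\emph{Step 2.} If a good profile $\theta'$ arises from a good profile $\theta$ by changing some reports from $z$ to types in $W$, then
\begin{equation}\label{eq:almost}
f(\theta')\ge f(\theta)-K\kappa .
\end{equation}
To see this, make the changes in one batch for each $w\in W$. All intermediate profiles are good. The batch for $w$ does not lower $f_w$, by Lemma~\ref{lem:mon}. By \eqref{eq:tie}, it lowers $f$ by at most $\kappa$.

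\emph{Step 3.} Lemma~\ref{lem:piv} at $\theta^0$ gives $w$ and $i$ with $f_w(\theta^0)\ge f_w(z,\theta^0_{-i})+\lambda_1/2$. By \eqref{eq:tie}, $f(\theta^0)\ge\lambda_1/2-\kappa>0$.

For $r=1,\dots,T$, obtain $\theta^r$ from $\theta^{r-1}$ by changing $|W|$ reports from $z$, one to each type in $W$. These profiles are good. By \eqref{eq:almost}, $f(\theta^r)\ge\lambda_1/2-(K+1)\kappa\ge\lambda_1/4$. Hence $\norm{x(\theta^r)}\ge\lambda_1/(4R)$, and $-u(z,x(\theta^r))\ge\lambda_2$.

Let $w$ be the type given by Lemma~\ref{lem:piv} at $\theta^r$. Let $i$ be the voter who switched to $w$ in round $r$, and let $\hat\theta=(z,\theta^r_{-i})$. This profile is good, and it arises from $\theta^{r-1}$ by changes from $z$ to types in $W$. By \eqref{eq:tie} and \eqref{eq:almost},
\[
f(\theta^r)\ \ge\ f_w(\hat\theta)+\frac{\lambda_2}{2}\ \ge\ f(\theta^{r-1})-(K+1)\kappa+\frac{\lambda_2}{2}\ \ge\ f(\theta^{r-1})+\frac{\lambda_2}{4}.
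\]
It follows that $f(\theta^T)\ge T\lambda_2/4>RB$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=\gamma/4$ and let $z_0$ be conservative. Every $p\in P$ satisfies $p\cdot y\le c(y)$ for all $y$. Hence $(1-\tau)p+\tau z_0$ is conservative for $\tau\in(0,1]$. Since $P$ is compact, there is a finite set $Z$ of conservative types such that each $p\in P$ is within distance $\beta$ of $Z$. Let $J=|Z|$.

Choose $\delta\in(0,\beta]$ so that the closed $\delta$-neighbourhood $\Theta_1$ of $\Theta_0$ lies in $\Theta$. Let $R=\max\{\beta,\operatorname{diam}(\Theta_1\cup Z)\}$. Take $K$ from Lemma~\ref{lem:round}, applied with $\varepsilon/2$ and $\delta$, and set
\[
\varepsilon'=(\beta/R)^{J(K+1)}\,\varepsilon/2 .
\]
Choose $s$ and $\eta$ so that Lemma~\ref{lem:block} holds with $R$, $K$ and $\varepsilon'$ for every $z\in Z$. None of these choices involves $n$ or $q$.

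Suppose that $\norm{x(\theta)}\ge\varepsilon$ and that the conclusion fails. Fix a reform $y$. For $\tau\in(0,1]$, the point $\tau y$ is also a reform, so at least $n-q+s$ voters have $\theta_i\cdot y<c(\tau y)/\tau-\gamma\norm{y}$. As $\tau\downarrow0$, the quotient $c(\tau y)/\tau$ decreases to $\max_{p\in P}p\cdot y$. These sets of voters are nested, so at least $n-q+s$ voters have
\[
\theta_i\cdot y\ \le\ \max_{p\in P}p\cdot y-4\beta\norm{y}\ \le\ \max_{z\in Z}z\cdot y-3\beta\norm{y}.
\]

Lemma~\ref{lem:round} gives a profile $\theta'$ with at most $K$ distinct reports and $\norm{x(\theta')}\ge\varepsilon/2$. Since $\delta\le\beta$, it satisfies \eqref{eq:oppose} with $L=n-q+s$. Lemma~\ref{lem:bloc} then gives a profile $\theta''$ with $\norm{x(\theta'')}\ge\varepsilon'$, at which at least $n-q+s$ voters report some $z\in Z$. The other reports take at most $K$ values, all within distance $R$ of $z$. This contradicts Lemma~\ref{lem:block}.
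\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
\begin{proof}
(i) Let $E$ be the closure of $\{y/\norm{y}:y\in X\setminus\{0\}\}$, and let $\pi(v)=\max_{p\in P}p\cdot v$. Define
\[
H(v,\gamma)=F\{w:w\cdot v\ge\pi(v)-\gamma\}.
\]
Hyperplanes have probability zero, so $H$ is continuous on the compact set $E\times[0,1]$. Since $c(y)\ge\pi(y)$ and $c(\tau y)/\tau\to\pi(y)$ as $\tau\downarrow0$,
\begin{equation}\label{eq:V}
V(F)=\max_{v\in E}H(v,0).
\end{equation}
There are therefore $\gamma>0$ and $\rho'<\rho$ with $\max_{v\in E}H(v,\gamma)<\rho'$.

A type with $u(w,y)\ge-\gamma\norm{y}$ lies in the half-space that defines $H(y/\norm{y},\gamma)$. Empirical frequencies of half-spaces converge to their probabilities uniformly, almost surely \citep{vc}. Thus, almost surely and for all large $n$, every reform $y$ has fewer than $\rho'n$ voters with $u(\theta_i,y)\ge-\gamma\norm{y}$.

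Fix $\varepsilon>0$, and take $s$ and $\eta$ from Theorem~\ref{thm:main} with $\Theta_0$ the support of $F$. For large $n$ we have $\rho'n<q_n-s$ and $\eta_n\le\eta$, and hence $\norm{x(\theta)}<\varepsilon$.

(ii) Choose a reform $y$ with $F\{w:u(w,y)\ge0\}>\rho$, and apply the strong law of large numbers.
\end{proof}

\subsection{Proofs for Section~\ref{sec:impl}}
\begin{proof}[Proof of Corollary~\ref{cor:super}]
By \eqref{eq:V}, $V(F)=\max_{\norm{v}=1}F\{w:(w-p)\cdot v\ge0\}$. This gives (i). If $p$ is interior to the convex hull of the support, every half-space containing $p$ has positive probability, which gives (ii). For a log-concave density, every half-space whose boundary passes through the mean has probability at most $1-1/e$ \citep{cn}. The expression for $V(F)$ is continuous in $p$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rr}]
Apply Proposition~\ref{prop:one}(i) with $s=\lfloor\sqrt n\rfloor$. Almost surely, the $(q_n-s)$th highest type converges to $F^{-1}(1-\rho)$. A positive limit point $y$ therefore has $u(F^{-1}(1-\rho),y)\ge0$, and so $y\in A$. If $y>0$ is interior to $A$, strict convexity gives $c(y)/y<F^{-1}(1-\rho)$. A share greater than $\rho$ then supports $y$, and the strong law of large numbers applies. Negative policies are symmetric, and $0\in A$.
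\end{proof}

\subsection{Proof of Proposition~\ref{prop:ae}}
\begin{proof}
Theorem~\ref{thm:large} follows from Theorem~\ref{thm:main} as before, so consider the latter, with the same $s$ and $\eta$. The construction of $\theta''$ uses only (IC). Let $D$ be the finite set of reports at $\theta''$, and let $z\in D$ be the report of the bloc. The proof of Lemma~\ref{lem:block} uses only the conclusions of Lemmas~\ref{lem:mon} and~\ref{lem:piv} on $D^n$. It is thus enough to find a rule $x^*:D^n\to X$ that satisfies both conclusions and has $\norm{x^*(\theta'')}\ge\varepsilon'$.

Let $v=x(\theta'')/\norm{x(\theta'')}$ and let $\nu\in(0,1)$ be small. For each $w\in D$, draw a \emph{cluster} of $M$ points independently and uniformly from the ball of radius $\nu^2$ around $w+\nu v$. Almost surely the points are distinct, and (RC) and (AP) hold at every profile of $n$ distinct drawn points. Fix such a draw.

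For a set $S$ of $n-1$ points, let $U(w;S)$ be the payoff of a truthful voter of type $w$ when the others report $S$. It is well defined by anonymity, and $B$-Lipschitz in $w$ by (IC). Colour $S$ according to whether $U(z;S)\ge-2B\nu$. Partition $X$ into finitely many cells of diameter at most $\nu$, and colour each set of $n$ points by the cell of its outcome.

The \emph{composition} of a set is the number of points it takes from each cluster. By the product Ramsey theorem \citep{grs}, applied once for each composition, a large enough $M$ allows us to retain $n$ points in each cluster so that the colour of a set of retained points depends only on its composition.

A \emph{copy} of $\theta\in D^n$ is a profile of distinct retained points in which voter $i$'s point comes from the cluster of $\theta_i$. All copies of $\theta$ have outcomes within $\nu$ of each other. Along a subsequence of $\nu\to0$, these outcomes converge for every $\theta\in D^n$. Call the limit $x^*(\theta)$. The rule $x^*$ is symmetric. It inherits Lemma~\ref{lem:mon}, because each cluster always has a point that the other $n-1$ voters do not use.

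Move the voters one at a time from $\theta''$ to a copy of it, and add the inequalities from Lemma~\ref{lem:mon}. The outcome $y$ at the copy satisfies $v\cdot y\ge\varepsilon'-2nB\nu$. Hence $\norm{x^*(\theta'')}\ge\varepsilon'$.

It remains to verify Lemma~\ref{lem:piv}. Let $S$ be a set of $n-1$ retained points, at least $n-q$ of them from the cluster of $z$. Add another retained point of that cluster. By (AP), some voter in that cluster approves. Her type is within $2\nu$ of $z$, and she faces a set with the same composition as $S$. Therefore $U(z;S)\ge-2B\nu$, and $U(z';S)\ge-4B\nu$ for every $z'$ in the cluster of $z$.

Now let more than $n-q$ voters report $z$ at $\theta\in D^n$, and take a copy $\tilde\theta$. By (RC), some voter $i$ pays at least $c(x(\tilde\theta))-\eta$. Along a further subsequence, it is always the same voter. Let $z'$ be a retained point of the cluster of $z$ that the others do not use. By (IC),
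\[
\tilde\theta_i\cdot x(\tilde\theta)-c(x(\tilde\theta))+\eta\ \ge\ (\tilde\theta_i-z')\cdot x(z',\tilde\theta_{-i})-4B\nu .
\]
In the limit,
\[
(\theta_i-z)\cdot\bigl(x^*(\theta)-x^*(z,\theta_{-i})\bigr)\ \ge\ -u(z,x^*(\theta))-\eta .
\]
If the right-hand side is positive, then $\theta_i\ne z$. By symmetry of $x^*$, the inequality holds for every voter who reports $\theta_i$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Ali et~al.(2022)]{abbc}
Ali, S.~N., Bernheim, B.~D., Bloedel, A.~W., and Console~Battilana, S. (2022). Who controls the agenda controls the polity. arXiv:2212.01263.

\bibitem[Al-Najjar and Smorodinsky(2000)]{as}
Al-Najjar, N.~I. and Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92(2):318--342.

\bibitem[Bierbrauer and Hellwig(2016)]{bh}
Bierbrauer, F.~J. and Hellwig, M.~F. (2016). Robustly coalition-proof incentive mechanisms for public good provision are voting mechanisms and vice versa. \emph{Review of Economic Studies}, 83(4):1440--1464.

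\bibitem[Buchanan and Tullock(1962)]{bt}
Buchanan, J.~M. and Tullock, G. (1962). \emph{The Calculus of Consent}. University of Michigan Press.

\bibitem[Caplin and Nalebuff(1991)]{cn}
Caplin, A. and Nalebuff, B. (1991). Aggregation and social choice: A mean voter theorem. \emph{Econometrica}, 59(1):1--23.

\bibitem[Clarke(1971)]{clarke}
Clarke, E.~H. (1971). Multipart pricing of public goods. \emph{Public Choice}, 11:17--33.

\bibitem[Dewatripont and Roland(1992)]{dr}
Dewatripont, M. and Roland, G. (1992). Economic reform and dynamic political constraints. \emph{Review of Economic Studies}, 59(4):703--730.

\bibitem[Drexl and Kleiner(2018)]{dk}
Drexl, M. and Kleiner, A. (2018). Why voting? A welfare analysis. \emph{American Economic Journal: Microeconomics}, 10(3):253--271.

\bibitem[Gersbach(2002)]{gersbach}
Gersbach, H. (2002). Democratic mechanisms: Double majority rules and flexible agenda costs. CESifo Working Paper 749.

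\bibitem[Graham et~al.(1990)]{grs}
Graham, R.~L., Rothschild, B.~L., and Spencer, J.~H. (1990). \emph{Ramsey Theory}. Wiley, second edition.

\bibitem[Greenberg(1979)]{greenberg}
Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47(3):627--636.

\bibitem[Kramer(1977)]{kramer}
Kramer, G.~H. (1977). A dynamical model of political equilibrium. \emph{Journal of Economic Theory}, 16(2):310--334.

\bibitem[Krehbiel(1998)]{krehbiel}
Krehbiel, K. (1998). \emph{Pivotal Politics}. University of Chicago Press.

\bibitem[Kuzmics and Steg(2017)]{ks}
Kuzmics, C. and Steg, J.-H. (2017). On public good provision mechanisms with dominant strategies and balanced budget. \emph{Journal of Economic Theory}, 170:56--69.

\bibitem[Ledyard and Palfrey(2002)]{lp}
Ledyard, J.~O. and Palfrey, T.~R. (2002). The approximation of efficient public good mechanisms by simple voting schemes. \emph{Journal of Public Economics}, 83(2):153--171.

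\bibitem[Mailath and Postlewaite(1990)]{mp}
Mailath, G.~J. and Postlewaite, A. (1990). Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57(3):351--367.

\bibitem[Ohseto(2000)]{ohseto}
Ohseto, S. (2000). Characterizations of strategy-proof mechanisms for excludable versus nonexcludable public projects. \emph{Games and Economic Behavior}, 32(1):51--66.

\bibitem[Plott(1967)]{plott}
Plott, C.~R. (1967). A notion of equilibrium and its possibility under majority rule. \emph{American Economic Review}, 57(4):787--806.

\bibitem[Rob(1989)]{rob}
Rob, R. (1989). Pollution claim settlements under private information. \emph{Journal of Economic Theory}, 47(2):307--333.

\bibitem[Roberts(1979)]{roberts}
Roberts, K. (1979). The characterization of implementable choice rules. In Laffont, J.-J., editor, \emph{Aggregation and Revelation of Preferences}. North-Holland.

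\bibitem[Rochet(1987)]{rochet}
Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2):191--200.

\bibitem[Romer and Rosenthal(1978)]{rr}
Romer, T. and Rosenthal, H. (1978). Political resource allocation, controlled agendas, and the status quo. \emph{Public Choice}, 33(4):27--43.

\bibitem[Serizawa(1999)]{serizawa}
Serizawa, S. (1999). Strategy-proof and symmetric social choice functions for public good economies. \emph{Econometrica}, 67(1):121--145.

\bibitem[Valvassori~Bolg\`e(2024)]{vb}
Valvassori~Bolg\`e, G. (2024). Mechanism design by a politician. arXiv:2406.08936.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280.

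\bibitem[Xi and Xie(2021)]{xx}
Xi, J. and Xie, H. (2021). Strength in numbers: Robust mechanisms for public goods with many agents. arXiv:2101.02423.

\end{thebibliography}

\end{document}
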